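# Lower bounds for the Stein error of eigenfunctions on manifolds, and extremal examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinitesimal Stein method bounds the distance between the value distribution of an eigenfunction and the Gaussian by the relative fluctuation of its squared gradient. We study how small this error term can be on a closed manifold of dimension $n$. On compact symmetric spaces with $n\ge 28$, its $L^2$ form is at least $\sqrt{2/(n(n+3))}$, with equality only for linear functions on the round sphere. Its $L^1$ form is at least $c/n$ on every compact symmetric space, and also in the high frequency limit for every smooth Witten Laplacian. Under nonnegative Ricci curvature, the infimum of the $L^1$ form has exact order $n^{-5/2}e^{-n/2}$. Under the same assumption, the $L^2$ form for $k$ eigenfunctions with a common eigenvalue has a threshold at $k/n=1/2$: it can be exponentially small below the threshold and is bounded away from zero above it.

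## 1 Introduction

Stein's method [18] replaces the distance to a Gaussian by an error term that can be computed from an exchangeable pair. Let $X$ be a random point of a closed manifold, and let $F=(f_1,\dots,f_k)$ consist of orthonormal eigenfunctions with eigenvalue $-\nu$. Put
$$\Gamma=\big(\nu^{-1}\langle\nabla f_i,\nabla f_j\rangle\big)_{i,j},\qquad D_p(F)=\big(\mathbb E\|\Gamma-\mathrm{Id}\|_{HS}^p\big)^{1/p}.$$
Then, with $Z$ standard Gaussian,
$$d_W(F(X),Z)\le D_1(F)\le D_2(F),\qquad d_{TV}(f_1(X),Z)\le 2D_1(f_1).\tag{1.1}$$
Meckes [14, 15] proved these bounds for the Laplacian. Du [6, Theorem 3.6] extended the first to the Witten Laplacian, using pairs built from a diffusion. His rate for a linear function on $S^n$ comes from the identity [6, Lemma 4.4]
$$D_2(f)^2=\frac{2}{n(n+3)}.\tag{1.2}$$

Earlier work estimates this error term from above. Spherical harmonics and flat tori are treated in [14], and eigenfunctions of general diffusion operators in [13]. Bertrand and Fathi [3] and Fathi, Gentil and Serres [7] show that the error is small when the Bakry–Émery bound on the spectral gap is nearly attained. We know of no earlier lower bound in terms of the dimension. In particular, the introduction of [14] leaves open whether (1.1) can prove Gaussian behaviour on a fixed manifold as $\nu\to\infty$.

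Our aim is to find the limits of (1.1). We first show that (1.2) is the exact minimum over all eigenfunctions of all compact symmetric spaces of dimension $n\ge28$, and that linear functions on the sphere are the only minimizers. Next we prove that $D_1\ge c/n$ on compact symmetric spaces of every dimension. The same argument gives
$$\liminf_{\nu\to\infty}D_1(f)\ge c/n$$
for every smooth Witten Laplacian on a closed manifold, which answers the question from [14] in the negative.

Without symmetry the sphere is far from optimal. Under nonnegative Ricci curvature,
$$\inf D_1(f)\asymp n^{-5/2}e^{-n/2}.$$
The number of eigenfunctions that can be treated together also changes. On symmetric spaces, $D_2(F)\to0$ forces $k=o(n)$. Under nonnegative Ricci curvature, $k$ can be any fixed proportion of $n$ below $1/2$, and no proportion above it.

These lower bounds concern the error term, and the distance itself can be much smaller. For example, the trace of a Haar unitary matrix approaches the Gaussian superexponentially fast [10]. We show, however, that on a compact symmetric space the diffusion pairs of [6] have a fourth cumulant of size at least $c/n$ at one of four fixed times.

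Our main tool is an identity obtained by differentiating Bochner's formula twice along the gradient. We combine it with the spectral decomposition of $f^2$, which underlies the fourth moment theorems of Ledoux [12] and Azmoodeh, Campese and Poly [2]. Deriving inequalities from quartic identities and positivity is the idea of the geometric bootstrap of Bonifacio and Hinterbichler [4] and Kravchuk, Mazáč and Pal [11]. We also use local limits of eigenfunctions [1, 9] and the argument behind the almost-Schur lemma of De Lellis and Topping [5].

Section 1.1 fixes notation and Section 2 builds the identity. Section 3 proves the optimality of the sphere, and Section 4 the $L^1$ bounds. Section 5 treats nonnegative Ricci curvature, and Section 6 treats several eigenfunctions.

### 1.1 Notation

Throughout, $M$ is a smooth closed connected Riemannian manifold of dimension $n$. For smooth $H$, the Witten Laplacian is $\Delta_w=\Delta-\langle\nabla H,\nabla\cdot\rangle$. The point $X$ has law $\mu\propto e^{-H}dx$, and $\mathbb E$ is integration against $\mu$. We take $H=0$ unless we say otherwise.

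An eigenfunction is real and satisfies $\Delta_wf=-\nu f$ with $\nu>0$ and $\mathbb Ef^2=1$. Since $D_p$ is unchanged by scaling the metric, **we take $\nu=1$ in the proofs** unless another value is displayed. We write
$$B=1+\tfrac12\Delta,\qquad \xi=\nabla f,\qquad G=|\xi|^2,\qquad A=\nabla^2f,\qquad V=A\xi=\tfrac12\nabla G.$$
Thus $D_p(f)=\|G-1\|_{L^p}$. The derivative of a function $h$ along $\xi$ is $\xi h$.

Norms of tensors are Hilbert–Schmidt norms. The traceless part of a symmetric 2-tensor $T$ is $T_0$. The positive constants $c,C$ are absolute unless stated otherwise.

## 2 Building a fourth order identity

Let $M$ be a compact symmetric space. Its curvature tensor $R$ is parallel and its sectional curvature is nonnegative. Put $R_\xi=R(\cdot,\xi)\xi\ge0$ and
$$S=A^2+R_\xi,\qquad \sigma=\operatorname{Tr}S,\qquad \tau=\operatorname{Tr}AS,\qquad \Theta=\operatorname{Tr}S^2+2\operatorname{Tr}ASA.$$
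Since $S\ge0$,
$$\Theta\ge\sigma^2/n.\tag{2.1}$$

A finite Riemannian cover of $M$ is the product of a flat torus and irreducible symmetric spaces of compact type (see [8, Chapter V] and [19, §8.3]). Lifting $f$ changes none of our expectations, so we work on this cover.

Its transvection algebra has an invariant inner product inducing the metric. Let $(K_a)$ be an orthonormal basis, regarded as Killing fields. They commute with $\Delta$, and $\sum_a(K_ah)(K_ah')=\langle\nabla h,\nabla h'\rangle$. For a word $I=(a_1,\dots,a_j)$, put $K_I=K_{a_1}\cdots K_{a_j}$, and let
$$G_j=\sum_{|I|=j}(K_If)^2.$$
Each $K_If$ solves $\Delta h=-h$. Hence $G_{j+1}=BG_j$, so
$$G_j=B^jf^2,\qquad \mathbb EG_j=1.\tag{2.2}$$

**Lemma 2.1.** *For every smooth $h$,*
$$A\nabla h=\sum_a(K_ah)\,\nabla K_af,\qquad S=\sum_a\nabla K_af\otimes\nabla K_af.\tag{2.3}$$
*Consequently $\sigma=G_2=BG$ and $\operatorname{div}S=\frac12\nabla(\sigma-G)$.*

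*Proof.* The sums do not depend on the basis, so we adapt it to the Cartan decomposition $\mathfrak k\oplus\mathfrak p$ at a given point. The fields in $\mathfrak p$ form an orthonormal frame there and have zero covariant derivative. For them, $\nabla K_af=AK_a$. The fields in $\mathfrak k$ vanish at the point, and
$$\sum_{K_a\in\mathfrak k}\langle\nabla_YK_a,\xi\rangle^2=|[Y,\xi]|^2=\langle R_\xi Y,Y\rangle,$$
where tangent vectors are identified with elements of $\mathfrak p$. This proves (2.3).

For the last two claims, take the trace, and use $\operatorname{div}(\nabla h\otimes\nabla h)=\frac12\nabla(|\nabla h|^2-h^2)$ when $\Delta h=-h$. ∎

**Lemma 2.2.** *At every point,*
$$\tau=-\tfrac12\,\xi\sigma+\operatorname{div}(AV)+\langle\xi,V\rangle,\tag{2.4}$$
$$\Theta=-\xi\tau+\operatorname{div}\big((2A^2+S)V\big)-\tfrac32\langle\nabla(\sigma-G),V\rangle.\tag{2.5}$$

*Proof.* Differentiating $V=\nabla_\xi\xi$ gives the Riccati equation $\nabla_\xi A=\nabla V-S$. Since $R$ is parallel,
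$$\dot R:=\nabla_\xi R_\xi=R(\cdot,V)\xi+R(\cdot,\xi)V.$$
It follows that $\frac12\xi\sigma=\operatorname{Tr}(A\nabla V)-\tau+\mathrm{Ric}(\xi,V)$. Together with $\operatorname{div}A=\mathrm{Ric}\,\xi-\xi$, this gives (2.4).

Next, $\tau=\operatorname{Tr}(A^3+AR_\xi)$ and $3A^2+R_\xi=2A^2+S$. Therefore
$$\xi\tau=\operatorname{Tr}\big((2A^2+S)\nabla V\big)-\Theta+\operatorname{Tr}A\dot R.$$
In an orthonormal basis with $Ae_i=\alpha_ie_i$,
$$\langle\operatorname{div}R_\xi,V\rangle=\sum_i\alpha_i\langle R(e_i,\xi)e_i,V\rangle=-\tfrac12\operatorname{Tr}A\dot R.$$
Since $2A^2+S=3S-2R_\xi$, Lemma 2.1 now gives
$$\langle\operatorname{div}(2A^2+S),V\rangle=\tfrac32\langle\nabla(\sigma-G),V\rangle+\operatorname{Tr}A\dot R.$$
Eliminating $\operatorname{Tr}A\dot R$ yields (2.5). ∎

Let $\mathfrak m$ be the spectral measure of $f^2$ for the self-adjoint operator $B$. Its moments are $m_j=\int x^j\,d\mathfrak m=\mathbb E[f^2B^jf^2]$. Projection onto the constants gives $\mathfrak m(\{1\})=1$. By (2.2),
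$$m_1=\mathbb Ef^2G,\qquad m_2=\mathbb EG^2=\mathbb Ef^2\sigma,\qquad m_3=\mathbb EG\sigma,\qquad m_4=\mathbb E\sigma^2.$$

**Lemma 2.3.** *The measure $\mathfrak m$ is supported in $[-1,1]$, and*
$$m_0=3m_1,\qquad 2\mathbb E|V|^2=m_2-m_3,\qquad 2\mathbb Ef\tau=m_1-3m_2+2m_3.$$
*Moreover, with $\Pi_0(x)=3x^4-8x^3+6x^2-x$,*
$$\int\Pi_0\,d\mathfrak m=2\mathbb E\Theta\ge\frac2n.\tag{2.6}$$

*Proof.* If $Bh=xh$, then $|x|^j|\mathbb Ef^2h|=|\mathbb EG_jh|\le\|h\|_\infty$ for every $j$, because $G_j\ge0$ has mean one. This proves the claim about the support.

Integration by parts gives
$$\mathbb E[\xi h]=\mathbb E[fh],\qquad \mathbb E[f\,\xi h]=\mathbb E[(f^2-G)h],\qquad \mathbb E\langle\nabla h,\nabla h'\rangle=2\mathbb E[h(1-B)h'].$$
The first rule with $h=f^3$ gives $m_0=3m_1$. The third with $h=h'=G$ gives the formula for $\mathbb E|V|^2$. Multiplying (2.4) by $2f$ and integrating gives
$$2\mathbb Ef\tau=-(m_2-m_3)-2\mathbb E|V|^2+(m_1-m_2).$$
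Integrating (2.5) gives
$$2\mathbb E\Theta=-2\mathbb Ef\tau+3\int x^2(1-x)^2\,d\mathfrak m=\int\Pi_0\,d\mathfrak m.$$
The inequality follows from (2.1) and $\mathbb E\sigma=1$. ∎

## 3 Optimality of linear spherical statistics

To obtain the exact constant, we replace (2.1) by a nonnegative quantity that vanishes on the sphere. Put
$$\varepsilon=1/n,\qquad T=S+\varepsilon\,\xi\otimes\xi,\qquad \mathcal R=2\,\mathbb E\|T_0\|^2+4\,\mathbb E\operatorname{Tr}A_0SA_0\ge0,$$
where $A_0=A+\varepsilon f\,\mathrm{Id}$. Define
$$q=\frac{1-4\varepsilon-8\varepsilon^2}{\varepsilon(2+3\varepsilon)}=\frac{n^2-4n-8}{2n+3},\qquad Q(x)=q+8x-(3-2\varepsilon)x^2,$$
$$\Lambda=q+6+6\varepsilon+3\varepsilon^2=\frac{(1+\varepsilon)^2(1+3\varepsilon)^2}{\varepsilon(2+3\varepsilon)}.$$

**Lemma 3.1.** *For an eigenfunction on a compact symmetric space,*
$$\Lambda\,\mathbb EG^2=\mathcal R+\int(x+\varepsilon)^2Q(x)\,d\mathfrak m.\tag{3.1}$$

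*Proof.* Since $\langle S\xi,\xi\rangle=|V|^2$, we have
$$\|T_0\|^2=\operatorname{Tr}S^2+2\varepsilon|V|^2+\varepsilon^2G^2-\varepsilon(\sigma+\varepsilon G)^2,$$
$$\operatorname{Tr}A_0SA_0=\operatorname{Tr}ASA+2\varepsilon f\tau+\varepsilon^2f^2\sigma.$$
Lemma 2.3 then gives $\mathcal R=\int\Pi\,d\mathfrak m$, where
$$\Pi(x)=(3-2\varepsilon)x^4-(8-6\varepsilon+4\varepsilon^2)x^3+(6-10\varepsilon+6\varepsilon^2-2\varepsilon^3)x^2-(1-4\varepsilon)x.$$
Comparing coefficients shows that
$$\Pi(x)+(x+\varepsilon)^2Q(x)=\Lambda x^2+\varepsilon^2q\,(1-3x).$$
The last term has integral zero, because $m_0=3m_1$. ∎

**Theorem 3.2.** *Let $f$ be a Laplace eigenfunction on a compact symmetric space $M$ of dimension $n\ge28$. Then*
$$D_2(f)^2\ge\frac2{n(n+3)}.$$
*Equality holds if and only if $M$ is a round sphere and $f$ is a linear function.*

*Proof.* For $n\ge28$ we have $q>11$, so $Q(-1)=q-11+2\varepsilon>0$. Also
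$$Q(1)=\frac{(1+\varepsilon)(1+2\varepsilon)(1+3\varepsilon)}{\varepsilon(2+3\varepsilon)}>0.$$
Since $Q$ is concave, it is positive on $[-1,1]$. Keeping only the atom at $1$ in (3.1), we obtain
$$\mathbb EG^2\ge\frac{(1+\varepsilon)^2Q(1)}{\Lambda}=\frac{(1+\varepsilon)(1+2\varepsilon)}{1+3\varepsilon}=1+\frac2{n(n+3)}.$$

Equality forces $\mathcal R=0$. Since $S\ge A^2$, this gives $AA_0=0$, and hence $\|A_0\|^2=\operatorname{Tr}AA_0=0$. So $\nabla^2f=-(f/n)\,\mathrm{Id}$ on the cover, and therefore on $M$. By Obata's theorem [16], a complete manifold carrying a nonconstant solution of this equation is the sphere of radius $\sqrt n$. Its eigenfunctions with $\nu=1$ are the linear functions.

Conversely, a linear function on the sphere satisfies $G-1=(1-f^2)/n$ and $\operatorname{Var}f^2=2n/(n+3)$, which gives equality. ∎

**Remark.** The restriction $n\ge28$ is used only to make $Q$ positive. We do not know whether the same constant is optimal for $2\le n\le27$.

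We now turn to the exchangeable pairs. Let $X_t$ be the diffusion with generator $\Delta/\nu$ started at $X$, and put $W=f(X)$ and $W_t=f(X_t)$. The joint cumulant of $(W,W,W_t,W_t)$ is
$$\kappa(t)=\mathbb E[W^2W_t^2]-1-2e^{-2t}.$$
It vanishes for a Gaussian pair.

**Proposition 3.3.** *For every eigenfunction on a compact symmetric space of dimension $n$,*
$$\max_{t\in\{0,1,2,3\}}|\kappa(t)|\ge c/n.$$

*Proof.* With $y=e^{2(x-1)}$ we have $\mathbb E[W^2W_t^2]=\int y^t\,d\mathfrak m$. Regard $\Pi_0$ as a smooth function of $y\in[e^{-4},1]$. It vanishes at $y_0=e^{-2}$ and at $1$.

Take its quadratic Hermite interpolant with nodes $y_0,y_0,1$, and add a large absolute multiple of $(y-y_0)^2(1-y)$. The result is a fixed cubic $\sum_{t=0}^3c_ty^t\ge\Pi_0$ that vanishes at $y_0$ and at $1$. By (2.6),
$$\frac2n\le\sum_{t=0}^3c_t\big(\kappa(t)+1+2y_0^t\big)=\sum_{t=0}^3c_t\,\kappa(t).\qquad∎$$

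This order is attained by a linear function on the sphere, for which $\kappa(t)=\frac{2n}{n+3}e^{-2t(1+1/n)}-2e^{-2t}$.

## 4 The $L^1$ error and eigenfunctions of the Witten Laplacian

A bound on $D_1$ does not control fourth moments, so we must localize (2.5). We need a cutoff whose derivatives cost no power of $n$.

We begin on a compact symmetric space. Define
$$\Phi=\big(2^{-|I|/2}K_If\big)_I,\qquad N=\|\Phi\|_{\ell^2}^2=\sum_{j\ge0}2^{-j}G_j,$$
where $I$ runs over all words. The eigenspace has finite dimension, so $\Phi$ is a smooth $\ell^2$-valued function. It satisfies
$$\Delta\Phi=-\Phi,\qquad \mathbb EN\le2,\qquad \sum_{|J|=j}\|K_J\Phi\|^2\le2^jN.\tag{4.1}$$
Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. Put $\chi=\phi(N)$. Markov's inequality gives $\mathbb E\chi\ge1/2$. Finally, set $\psi=\operatorname{div}(\chi\xi)$ and
$$\Xi=B\operatorname{div}(\psi\xi)+\operatorname{div}\Big(A\nabla\psi-\psi\xi+(2A^2+S)\nabla\chi+\tfrac32\chi\nabla(\sigma-G)\Big).$$

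**Lemma 4.1.** *We have $|B\chi|+|\Xi|\le C$, with $C$ independent of $M$, $n$ and $f$.*

*Proof.* Consider a finite product of arrays of the form $(K_Jf)_{|J|=j}$ or $(K_J\Phi_I)_{|J|=j,\,I}$. Call it a *contraction* if all letters of the words $J$, and all $\ell^2$ indices $I$, are summed in pairs, with the two members of each pair in different factors. For example, $f$, $G$, $\sigma$ and $N$ are contractions.

By Cauchy–Schwarz, merging two factors along all their common indices does not increase the product of their $\ell^2$ norms. By (4.1), a contraction with $r$ factors and $s$ letters is therefore bounded by $2^{s/2}N^{r/2}$.

Call an expression *admissible* if it is a finite linear combination of terms, each a contraction multiplied by one or more factors $\phi^{(i)}(N)$, $i\ge0$. The patterns of indices and the coefficients must not depend on $M$, $n$ or $f$. Every admissible expression is bounded by an absolute constant, because it vanishes where $N>5$.

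Let $h$ be admissible and let $h'$ be a contraction. Then $\Delta h$ and $\operatorname{div}(h\nabla h')$ are admissible. Indeed, $\Delta$ acts on each array as $-1$, and the cross terms in the product and chain rules put a new pair of letters on two different factors. Next, (2.3) gives
$$A\nabla h=\sum_a(K_ah)\nabla K_af,\qquad S\nabla h=\sum_{a,b}(K_bh)(K_bK_af)\nabla K_af,$$
$$A^2\nabla h=\sum_{a,b}(K_ah)(K_bK_af)\nabla K_bf.$$
For any function $u$ we have $\operatorname{div}(u\nabla K_af)=-uK_af+\sum_b(K_bu)(K_bK_af)$. So the divergences of these three fields are admissible too.

Both $B\chi$ and $\Xi$ are obtained from $\chi$ by a fixed sequence of these operations. ∎

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following hold for all $n\ge1$.*

1. *Every Laplace eigenfunction on a compact symmetric space of dimension $n$ satisfies $D_1(f)\ge c/n$.*
2. *Let $M$ be any closed manifold of dimension $n$, and let $H$ be smooth. If $f_j$ are eigenfunctions of $\Delta_w$ with $\nu_j\to\infty$, then $\liminf_jD_1(f_j)\ge c/n$.*

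*Proof.* (1) Multiply (2.5) by $\chi$ and (2.4) by $\psi$, and integrate by parts:
$$\mathbb E[\chi\Theta]=\mathbb E[\psi\tau]-\mathbb E\big\langle(2A^2+S)\nabla\chi+\tfrac32\chi\nabla(\sigma-G),V\big\rangle,$$
$$\mathbb E[\psi\tau]=\tfrac12\mathbb E[(\sigma-1)\operatorname{div}(\psi\xi)]-\mathbb E\langle A\nabla\psi-\psi\xi,V\rangle.$$
Since $V=\frac12\nabla(G-1)$ and $\sigma-1=B(G-1)$, a further integration by parts and Lemma 4.1 give
$$2\mathbb E[\chi\Theta]=\mathbb E[(G-1)\Xi]\le CD_1.$$
On the other hand, (2.1) and $\sigma^2\ge2\sigma-1$ give
$$n\,\mathbb E[\chi\Theta]\ge\mathbb E\chi+2\mathbb E[(G-1)B\chi]\ge\tfrac12-CD_1.$$
Hence $D_1\ge c/n$.

(2) We first extend (1) to a smooth stationary random field $u$ on $\mathbb R^n$ with $\Delta u=-u$ and $\mathbb Eu(0)^2\le1$. Take $K_a=\partial_a$ and $R=0$, and evaluate expectations at the origin. Lemmas 2.1 and 2.2 hold pointwise. Averaging over large cubes shows that $\mathbb E\operatorname{div}Y=0$ for a smooth stationary vector field $Y$, provided $Y$ and $\operatorname{div}Y$ are integrable.

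By interior elliptic estimates, all derivatives of $u$ are square integrable. Hence $\mathbb EG_j=\mathbb Eu^2\le1$, and $N$ is almost surely locally integrable. The same estimates then show that $\Phi$ is smooth. So (4.1) and Lemma 4.1 hold. Each vector field used for an integration by parts in (1) contains a cutoff factor, so it and its divergence are bounded. The proof of (1) therefore gives
$$\mathbb E\big||\nabla u(0)|^2-1\big|\ge c/n.\tag{4.2}$$

Now pass to a subsequence along which $D_1(f_j)$ tends to its lower limit. Choose a uniform orthonormal frame $O$ at $X$, and put
$$u_j(y)=f_j\big(\exp_X(Oy/\sqrt{\nu_j})\big).$$
For fixed $y$, transport the frame along the geodesic in this formula. This map preserves the natural volume on the orthonormal frame bundle, and it changes $H$ by $O(|y|/\sqrt{\nu_j})$. The law of the transported frame thus has density $1+o(1)$ with respect to the original law, locally uniformly in $y$. In particular, $\mathbb Eu_j(y)^2=1+o(1)$.

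The functions $u_j$ solve elliptic equations whose coefficients converge smoothly on compact sets, uniformly in the frame, to those of $\Delta+1$. Their laws are therefore tight in $C^\infty(\mathbb R^n)$. Any limit $u$ satisfies $\Delta u=-u$ and $\mathbb Eu(0)^2\le1$. It is stationary, because the change between the rescaled charts at the original and transported frames converges to translation by $y$.

Finally, $|\nabla u_j(0)|^2=|\nabla f_j(X)|^2/\nu_j$. Fatou's lemma and (4.2) complete the proof. ∎

**Remark.** By (1.2), the order $1/n$ in (1) is optimal. We do not know the optimal order in (2). The functions $\sqrt{2/n}\sum_i\cos jx_i$ on the flat torus have $D_2=(2n)^{-1/2}$, so it lies between $n^{-1}$ and $n^{-1/2}$.

## 5 The optimal error under nonnegative Ricci curvature

The identity (2.5) relies on $\nabla R=0$. If we keep only the sign of the curvature, the error can be exponentially small.

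**Theorem 5.1.** *Let $n\ge2$. Every Laplace eigenfunction on a closed $n$-manifold with $\mathrm{Ric}\ge0$ satisfies*
$$D_1(f)\ge\frac{\mathbb P(Z^2\ge n+7)}{n^2+n+2}\ge c\,n^{-5/2}e^{-n/2}.$$
*Conversely, some smooth metric of nonnegative sectional curvature on $S^n$ has an eigenfunction with $D_1(f)\le Cn^{-5/2}e^{-n/2}$.*

### 5.1 The lower bound

Bochner's formula gives $BG\ge\|A\|^2\ge f^2/n$. The resolvent $\mathcal P=(1-\Delta/n)^{-1}$ is a Markov operator preserving $\mu$, and $\mathcal Pf=\frac n{n+1}f$. By Jensen's inequality,
$$\mathcal PB(G-1)\ge\frac{nf^2}{(n+1)^2}-1.$$
The right side is at least $1/n$ where $f^2\ge n+7$. The operator $\mathcal PB=\mathcal P+\frac n2(\mathcal P-1)$ has norm at most $n+1$ on $L^1$. Hence
$$\mathbb P(f^2\ge n+7)\le n(n+1)D_1.$$
By (1.1), the left side is at least $\mathbb P(Z^2\ge n+7)-2D_1$. This proves the first assertion.

### 5.2 The example

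Since $D_1\le2$ always, the round sphere suffices for bounded $n$. Let $n\ge5$ and put $\ell=n-1$ and $a=\sqrt{n-4}$. Let $b>0$ solve $b^2+ab=n$. Since $a<\sqrt n$, we have $b^2\ge n/3$.

We prescribe the squared gradient and solve for the metric. On $|x|<a+b$, define
$$\gamma(x)=1-\frac{(|x|-a)_+^2}{b^2},\qquad w=x+\frac{\gamma'}2,\qquad \frac{\varphi'}{\varphi}=-\frac w{\ell\gamma},$$
with $\varphi>0$, and consider the metric $dx^2/\gamma+\varphi^2g_{S^\ell}$. Then
$$|\nabla x|^2=\gamma,\qquad \Delta x=\gamma'/2+\ell\gamma\varphi'/\varphi=-x.$$

**Concavity.** If $r$ is arclength in the $x$ direction, then
$$\ell\gamma\,\frac{\varphi_{rr}}{\varphi}=\mathcal K:=\frac{w^2}\ell+\frac{w\gamma'}2-\gamma w'.$$
For $|x|<a$ we have $\mathcal K=x^2/\ell-1<0$. For $x=a+y$ with $0<y<b$,
$$\mathcal K=\frac{(a+(1-b^{-2})y)^2}\ell-\frac{ay}{b^2}-1+\frac1{b^2}.$$
This is convex in $y$. At $y=0$ it equals $b^{-2}-3/\ell<0$. At $y=b$ we have $w=\ell/b$, and $\mathcal K=0$. Thus $\mathcal K<0$ throughout.

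**Smoothing.** The expression $\mathcal K$ is affine in $\gamma''$, and its one-sided limits at $\pm a$ are negative. We may therefore mollify $\gamma$ near $\pm a$, by an arbitrarily small amount, while keeping $\gamma$ even, $\gamma\le1$ and $\mathcal K<0$. We do so, and define $w$ and $\varphi$ from the new $\gamma$.

Near $y=b$, the function $\varphi$ is $\sqrt{b-y}$ times a smooth positive function of $y$. If $s$ is the distance to this end, then $b-y=2b\sin^2(s/2b)$. So $\varphi$ extends to a smooth odd function of $s$ with nonzero derivative at $0$.

Choose the free multiplicative constant in $\varphi$ so that $|\varphi_r|=1$ at both ends. The metric then extends smoothly to $S^n$. Its curvature operator has eigenvalues $-\varphi_{rr}/\varphi$ and $(1-\varphi_r^2)/\varphi^2$ [17, Chapter 4]. Both are nonnegative, because $\varphi$ is concave in $r$.

**The error.** The density $p\propto\varphi^\ell/\sqrt\gamma$ of $x$ satisfies $(\gamma p)'=-xp$. Since $\gamma\le1$, this gives $\gamma p\le p(0)e^{-x^2/2}$. Equality holds on $[-\frac12,\frac12]$, so $p(0)\le C$. For $0<t<a+b$, it follows that
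$$t\,\mathbb P(x>t)\le\gamma(t)p(t)\le Ce^{-t^2/2}.$$
If the mollification is small enough, then
$$\delta:=\mathbb E(1-\gamma)\le\frac{Ce^{-a^2/2}}{ab^2}\int_0^\infty ye^{-ay}\,dy\le Cn^{-5/2}e^{-n/2}.$$
Since $\mathbb Ex^2=\mathbb E\gamma=1-\delta$, the eigenfunction $f=x/\sqrt{1-\delta}$ has $D_1(f)\le2\delta/(1-\delta)$. This proves Theorem 5.1. ∎

**Remark.** By (1.1), this eigenfunction is within $Cn^{-5/2}e^{-n/2}$ of the Gaussian in total variation.

## 6 Joint normality of several eigenfunctions

If $k>n$, then $\Gamma$ is singular and $D_2(F)\ge1$. We may therefore assume $k\le n$.

**Theorem 6.1.** *Let $F$ denote a family of $k\le n$ orthonormal Laplace eigenfunctions with a common eigenvalue on a closed $n$-manifold $M$.*

1. *If $M$ is a symmetric space, then $D_2(F)\ge ck/n$. Coordinate functions on the sphere attain this order.*
2. *If $\mathrm{Ric}\ge0$, then $D_2(F)\ge c\,(2k/n-1)$.*
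3. *For each $0<\alpha<1/2$ there is $c_\alpha>0$ with the following property. For $n$ large enough in terms of $\alpha$, and $k\le\alpha n$, some smooth metric of nonnegative sectional curvature on $S^n$ has such a family with $D_2(F)\le e^{-c_\alpha n}$.*

### 6.1 The lower bounds

Write $s=D_2(F)$; we may assume $s\le1$. Put
$$U=|F|^2,\qquad Y=\operatorname{Tr}\Gamma,\qquad v=\sqrt{\operatorname{Var}U/k}.$$
Then $\mathbb EU=\mathbb EY=k$ and $\operatorname{Var}Y\le ks^2$. Cauchy–Schwarz gives
$$|\operatorname{Cov}(U,Y)|\le ksv,\qquad |\mathbb EF^T(\Gamma-\mathrm{Id})F|\le ks(1+v).\tag{6.1}$$
Integration by parts gives $\mathbb EU^2=\mathbb E[UY+2F^T\Gamma F]$. Hence $|v^2-2|\le s(2+3v)$, and so
$$v\le4,\qquad v^2\ge2-14s.\tag{6.2}$$

*Proof of (1).* We have $\Pi_0(1)=0$, and $\Pi_0(x)\le-x+17x^2$ on $[-1,1]$. Removing the atom at $1$ from (2.6) gives
$$\frac2n\le-\mathbb E[(f^2-1)(G-1)]+17\,\mathbb E(G-1)^2.$$
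Apply this to $f=\langle\omega,F\rangle$ and average over $\omega\in S^{k-1}$. For symmetric matrices $E,E'$, the average of $(\omega^TE\omega)(\omega^TE'\omega)$ is
$$\frac{2\operatorname{Tr}EE'+\operatorname{Tr}E\operatorname{Tr}E'}{k(k+2)}.$$
With (6.1) and (6.2), this yields $2/n\le14s/k+17s^2/k\le31s/k$.

On the sphere, $\Gamma-\mathrm{Id}=(\mathrm{Id}-FF^T)/n$, so $D_2(F)\le3k/n$. ∎

*Proof of (2).* The tensor $P=\sum_i\nabla f_i\otimes\nabla f_i$ has trace $Y$, norm $\|\Gamma\|$ and divergence $\frac12\nabla(Y-U)$. Therefore
$$\mathbb E\|P_0\|^2\le k+s^2-\frac{k^2}n,\qquad \operatorname{div}P_0=\nabla\zeta,\qquad \zeta=\frac{Y-U}2-\frac{Y-k}n.$$
As in [5], solve $\Delta h=\zeta$. Bochner's formula gives $\mathbb E\|\nabla^2h\|^2\le\mathbb E\zeta^2$. Since $\mathbb E\zeta^2=\mathbb E\langle P_0,\nabla^2h\rangle$, it follows that $\mathbb E\zeta^2\le\mathbb E\|P_0\|^2$.

Now $U-k=(1-2/n)(Y-k)-2\zeta$, so $v\le3s+2\sqrt{1-k/n}$. With (6.2),
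$$2-14s\le v^2\le4(1-k/n)+21s.$$
Thus $35s\ge4k/n-2$. ∎

### 6.2 The example

Passing to a subfamily does not increase $D_2$, so we take $k=\lfloor\alpha n\rfloor$. In this subsection constants may depend on $\alpha$. Put $\ell=n-k$ and $a=\sqrt{\ell-1}$. Then $k/a^2\to\alpha/(1-\alpha)<1$.

**The metric.** For a small $\delta>0$, to be chosen after $n$, consider
$$dr^2+\psi(r)^2g_{S^{k-1}}+\varphi(r)^2g_{S^\ell},\qquad \psi=r,\quad \varphi=\delta e^{-r^2/2\ell}\quad\text{on }[0,a].$$
Here $\varphi''<0$, because $a^2<\ell$. Extend both functions smoothly to $[0,L]$, with $L\le a+C\delta$. Keep $\psi$ concave and nondecreasing, and $\varphi$ concave and nonincreasing. Arrange that $\psi$ is constant and $\varphi=L-r$ near $L$.

This defines a smooth metric on $S^n$. The eigenvalues of its curvature operator are [17, Chapter 4]
$$-\frac{\psi''}\psi,\quad-\frac{\varphi''}\varphi,\quad\frac{1-\psi'^2}{\psi^2},\quad\frac{1-\varphi'^2}{\varphi^2},\quad-\frac{\psi'\varphi'}{\psi\varphi},$$
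and all are nonnegative.

**The eigenfunctions.** Put $\mathcal V=\psi^{k-1}\varphi^\ell$ and let $\omega\in S^{k-1}$. The eigenvalue equation for the components of $\rho(r)\omega$, with $\nu=1+2\eta$, is
$$(\mathcal V\rho')'=-\Big(\nu-\frac{k-1}{\psi^2}\Big)\mathcal V\rho.\tag{6.3}$$
We take $0\le\eta\le1/3$. On $[0,a]$, the power series solution with $\rho(0)=0$ and $\rho'(0)=1$ satisfies
$$1-\rho'(r)=\sum_{j\ge1}t_j(r/a)^{2j},$$
$$t_1=\frac{3\eta a^2}{k+2},\qquad t_{j+1}=\frac{(2j+3)(j-\eta)}{(2j+1)(j+1)}\cdot\frac{a^2}{k+2j+2}\;t_j.$$
All $t_j$ are nonnegative, and $t_1>1$ when $\eta=1/3$. So there is a least $\eta_0\in(0,1/3)$ with $\rho'(a)=0$. As $\eta$ runs from $0$ to $\eta_0$, we have $\sum_jt_j\le1$, and $\rho'(a)/\rho(a)$ moves continuously from $1/a$ to $0$.

On $[a,L]$, let $\tilde\rho$ be the solution that is regular at $L$, with $\tilde\rho(L)=1$. It depends continuously on $\eta$, and
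$$\tilde\rho'(r)=\int_r^L\Big(\nu-\frac{k-1}{\psi(t)^2}\Big)\frac{\mathcal V(t)}{\mathcal V(r)}\,\tilde\rho(t)\,dt.$$
The bracket lies in $(0,2)$, and $\mathcal V(t)/\mathcal V(r)\le(L/a)^{k-1}\le2$ for small $\delta$. Hence $\tilde\rho=1+O(\delta^2)$ and $0\le\tilde\rho'\le C\delta$.

By the intermediate value theorem, the two logarithmic derivatives at $a$ agree for some $\eta\in[0,\eta_0]$. For this $\eta$, a multiple of $\tilde\rho$ continues $\rho$ to a solution of (6.3) that is regular at both ends. The components of $\rho\,\omega$ are then smooth orthogonal eigenfunctions with equal norms.

**The error.** Choose $\theta<1$ and $j_0=\lfloor cn\rfloor$ so that $k+2j+2\le\theta^2a^2$ for all $j\le2j_0$. Since $(2j+3)(j-\eta)\ge j(2j+1)$, in this range
$$jt_j\le\theta^2(j+1)t_{j+1}.$$
As $t_{2j_0}\le1$, we get $t_j\le2j_0\theta^{2j_0}$ for $j\le j_0$. Consequently, when $r^2\le\theta a^2$,
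$$0\le1-\rho/r\le1-\rho'\le2j_0^2\theta^{2j_0}+\theta^{j_0}\le e^{-cn}.$$

The region $r>a$ has probability tending to zero with $\delta$. Conditionally on $r\le a$, the variable $r^2$ is chi-squared with $k$ degrees of freedom, conditioned to be at most $a^2$. Since $k\le\theta^2a^2$, we have $\mathbb P(r^2>\theta a^2)\le e^{-cn}$ for small $\delta$.

The Gram matrix of the gradients of the components of $\rho\,\omega$ is
$$\rho'^2\,\omega\omega^T+(\rho/\psi)^2(\mathrm{Id}-\omega\omega^T).$$
Its eigenvalues are bounded by $2$, and they are within $2e^{-cn}$ of $1$ outside a set of probability at most $e^{-cn}$. Its mean is therefore $(1+O(e^{-cn}))\,\mathrm{Id}$. Dividing by this scalar gives the matrix $\Gamma$ of the normalized family. Thus $D_2(F)^2\le Cke^{-cn}$, which proves (3). ∎
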